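# The Exact Worst-Case Price of Limited Randomness in Side Channel Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wagner, and Suh showed that, under maximal leakage, a side channel with a staircase cost is optimally protected by a mixture of two deterministic schemes. They also observed that the optimum under mutual information is typically stochastic. We ask how much that randomness is worth. For finite alphabets and a cost equal to the expected padding or delay, we prove that a schedule of two threshold schemes always comes within $\log_2(e/2)\approx 0.443$ bits of the least possible mutual information, at no extra cost. The constant is sharp. More generally, we find in closed form the worst-case loss for every budget of private randomness. For i.i.d. traces and positive cost budgets, the same function gives the worst-case loss in maximal leakage rate of causal schemes with a limited seed, relative to unrestricted schemes. The form of the cost matters: for general staircase costs on $N$ symbols, the worst-case loss from determinism grows as $\log\log N$.

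## 1 Introduction

Timing and packet size channels are usually protected by padding, in which the true value is replaced by a larger one. The simplest method rounds the value up to the next entry in a list of thresholds. It needs only a lookup table, and it gives the same output whenever it receives the same input.

Wu, Wagner, and Suh [1] proved that nothing more is needed when one observation is judged by maximal leakage [2]. For a broad class of costs, two deterministic schemes can be mixed to reach any point of the optimal cost-leakage curve. They then gave a four-symbol example in which the scheme that minimizes mutual information is stochastic. This leaves a quantitative question: how many bits does a designer lose under mutual information by insisting on thresholds, or by limiting the supply of random bits?

The question also bears on maximal leakage. Once a scheme may keep state across a long trace, its best maximal leakage per observation is governed by mutual information. Our contributions are as follows. The first three concern finite alphabets and a cost equal to the expected padding.

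1. For every input distribution and cost budget, a schedule of two threshold schemes is within $\log_2(e/2)$ bits of the optimal mutual information, and no smaller constant works. The best bound that we can obtain from earlier methods is $\log_2 e$, exactly one bit larger.
2. For every allowance $\rho$ of private randomness, we determine the worst-case loss $\gamma(\rho)$ exactly. It can be achieved without changing the distribution of the output.
3. For i.i.d. traces of length $n\to\infty$ and positive cost budgets, $\gamma(\rho)$ is also the worst-case loss in maximal leakage per observation incurred by mixtures of at most $e^{n\rho}$ deterministic causal schemes.
4. No constant bound holds over the full cost class of [1]. The constant $\log_2(e/2)$ also fails for two-sided absolute error, although that cost has the same high-resolution gap as padding.

The first part of the paper treats a single observation. Section 2 gives the model, and Section 3 states the main theorem and the construction behind it. The second part treats long traces in Section 4 and other costs in Section 5. Related work is discussed in Section 6, and all proofs are in Appendix A.

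## 2 Threat Model and Mathematical Interpretation

### 2.1 Threat Model

We use the passive adversary of [1].

- A secret produces an intermediate $X$, such as a running time or a packet size. The designer knows the distribution of $X$.
- A protection scheme maps $X$ to an output $Y$, which the adversary sees. The output cannot be smaller than the intermediate.
- The designer may alternate between several schemes according to a public schedule.
- Any further random choices are private, but their supply is limited.

### 2.2 Schemes, Schedules, and Randomness

Logarithms are natural unless a value is given in bits.

**Definition 1 (Basic Notation).** Let $X$ take values in $[N]=\{1,\dots,N\}$, with $p(x)>0$ for all $x$.

- A *scheme* is a transition matrix $P(y|x)$ on $[N]$ with $P(y|x)=0$ for $y<x$.
- A *padding cost* has the form $c(x,y)=a(y)-a(x)$ for $y\ge x$, where $a(1)<\dots<a(N)$ are the sizes or latencies that the symbols represent.
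- A *threshold scheme* is given by a set $S\subseteq[N]$ containing $N$. It maps $x$ to $\min\{y\in S:y\ge x\}$.
- A *schedule* consists of a finite-valued random variable $T$, independent of $X$, and one scheme for each value of $T$. Its *information* is $I(X;Y|T)$, its *randomness* is $H(Y|X,T)$, and its *cost* is $\mathbb E\,c(X,Y)$.

A schedule has zero randomness exactly when all the schemes it uses are deterministic. Its information is then $H(Y|T)$. Both experiments in [1], on RSA timing and on VoIP packet sizes, use padding costs.

## 3 Optimal MI-Cost Trade-offs with Limited Randomness

### 3.1 Formulating the Optimization

**Definition 2 (Trade-off Curves).** For $C\ge0$, let $R(C)$ be the least value of $I(X;Y)$ over schemes of cost at most $C$. For $\rho\ge0$, let $R_\rho(C)$ be the infimum of the information over schedules with cost at most $C$ and randomness at most $\rho$.

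Since $T$ is independent of $X$, we have $I(X;Y|T)\ge I(X;Y)$. Hence $R_\rho(C)\ge R(C)$, with equality when $\rho\ge\ln N$.

**Definition 3 (Price of Limited Randomness).** Let
$$g(m)=(m+1)\ln(m+1)-m\ln m$$
be the entropy of a geometric random variable on $\{0,1,2,\dots\}$ with mean $m\ge 0$. For $\rho\ge0$, let $m$ solve $g(m)=\rho$, and set
$$\gamma(\rho)=1+\ln\left(m+\tfrac12\right)-\rho .$$

The function $\gamma$ is convex and decreases from $\gamma(0)=\ln(e/2)$ to zero (Lemma 4).

### 3.2 Structural Result

**Theorem 1 (Main Theorem).** *Fix $\rho\ge0$.*

1. *For every $N$, every $p$, and every scheme with output $Y$, there is a schedule whose output $Y'$ has the same distribution as $Y$ and satisfies*
$$I(X;Y'|T)\le I(X;Y)+\gamma(\rho).$$
*Every row of every scheme in the schedule has entropy at most $\rho$. For $\rho=0$, the schemes can be taken to be threshold schemes.*

2. *For every $N$, every $p$, every padding cost, and every $C\ge0$,*
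$$R_\rho(C)\le R(C)+\gamma(\rho).$$
*A schedule of at most two schemes of the kind in part 1 meets this bound.*

3. *The constant $\gamma(\rho)$ cannot be lowered in either statement. For uniform $p$ and $c(x,y)=y-x$,*
$$\lim_{C\to\infty}\liminf_{N\to\infty}\,[R_\rho(C)-R(C)]=\gamma(\rho).$$

The proof changes coordinates. To any scheme and any cost we attach a nondecreasing function $u(x)$, which acts as a clock. An optimal stochastic scheme reads the clock at $X$, waits an exponential time of mean one, and outputs the symbol current at that time.

We replace the exponential wait by another wait of mean one. The new scheme waits for the next point of a randomly shifted lattice and then skips a geometric number of further lattice points. For $\rho=0$ the lattice has spacing two and nothing is skipped, so the result is a threshold scheme. In clock coordinates, our bound on the loss does not depend on $p$. The details are in Appendices A.1 and A.2.

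### 3.3 Implications of Theorem 1

First, the two-scheme theorem of [1] survives under mutual information for padding costs, up to $0.443$ bits. This needs no smoothness assumption on $p$ and no high-resolution limit. It therefore covers irregular empirical histograms and small leakage budgets.

Second, a little randomness recovers most of the loss.

| Randomness $\rho$ (bits) | 0 | 1 | 2 |
|---|---|---|---|
| Worst-case loss $\gamma(\rho)$ (bits) | 0.443 | 0.110 | 0.028 |

In nats, $\gamma(\rho)\sim e^{2-2\rho}/24$ as $\rho\to\infty$. Each further random bit thus divides the worst-case loss by about four.

Third, part 1 does not mention a cost. The replacement schedule preserves the distribution of the output, so it preserves every padding cost at once. It also preserves the probability that the output misses any fixed deadline. It need not preserve the joint distribution of input and output.

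## 4 Maximal Leakage of Long Traces

The maximal leakage of a channel $W$ whose input has full support is
$$\mathcal L(W)=\ln\sum_z\max_x W(z|x).$$
It is at least the mutual information, and processing the output cannot increase it [2]. We now drop the restriction in [1] to memoryless protection.

**Definition 4 (Trace Protection).** Let $X_1,\dots,X_n$ be i.i.d. with distribution $p$. Consider channels from $X^n$ to $Y^n$ with $Y_t\ge X_t$ for all $t$ and $\frac1n\sum_t\mathbb E\,c(X_t,Y_t)\le C$.

- $\Lambda_n(C)$ is the least value of $\mathcal L/n$ over all such channels. These may inspect the whole trace and use unlimited randomness.
- $\Lambda_n(C,\rho)$ is the least value over channels of the form $Y_t=f_t(K,X_1,\dots,X_t)$. Here the private seed $K$ is independent of $X^n$ and takes at most $e^{n\rho}$ values.

In particular, $\Lambda_n(C,0)$ is the optimum over deterministic causal schemes.

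**Theorem 2 (Trace Theorem).** *For every $p$, every padding cost, every $C>0$, and every $\rho\ge0$,*
$$\lim_{n\to\infty}\Lambda_n(C,\rho)=R_\rho(C),\qquad \lim_{n\to\infty}\Lambda_n(C)=R(C).$$
*The supremum of the difference between these limits, over all $N$, $p$, padding costs, and $C>0$, is exactly $\gamma(\rho)$.*

The proof is in Appendix A.3. For $\rho=0$, the $0.443$-bit guarantee needs only two threshold tables and one counter. The counter adds up the surprisal of the outputs. If it would exceed a preset limit, the scheme pads everything to the maximum from then on. The resulting leakage bound holds even if the traffic does not follow $p$, since only the cost guarantee uses that assumption.

Memoryless protection has no comparable guarantee. Take $p(x)\propto2^{-x}$, so that $R_0(C)\le H(X)\le2$ bits for all $N$ and $C$. As $C\to0$, any single scheme of cost at most $C$ approaches the identity matrix. Applied independently to each observation, it has maximal leakage approaching $\log_2N$ bits per observation.

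## 5 Other Cost Functions

Definition 2 applies to any cost matrix if a scheme is taken to be any transition matrix of finite cost. In [1], a cost matrix is called *staircase nondecreasing* if infinite entries continue down their columns and each row is finite and nondecreasing from its first finite entry onward. Determinism is free under maximal leakage for this whole class. Under mutual information it is not.

**Proposition 3 (Limits of the Main Theorem).**

1. *The supremum of $R_0(C)-R(C)$ over all $p$, all staircase nondecreasing $N\times N$ cost matrices, and all feasible $C$ is $\ln\ln N+O(1)$.*
2. *Let $c(x,y)=|y-x|$, with all outputs in $[N]$ allowed, and let $p$ be uniform. For all large $N$ there is a $C$ with $R_0(C)-R(C)>0.56$ bits.*

The proof is in Appendix A.4. The classical high-resolution gap for absolute error is also $\log_2(e/2)$ bits [4]. Part 2 therefore shows that high resolution is not the worst case for costs in general. Theorem 1 shows that it is the worst case for padding.

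## 6 Related Work

The closest work on padding is [1] and the study of Reed and Reiter [3]. The latter computes the best deterministic and the best randomized padding under mutual information, and evaluates both on real data. It imposes a hard cap on the padding of each object, a constraint that Theorem 1 does not cover.

In source coding terms, $R(C)$ is a rate-distortion function for a one-sided distortion measure, and $R_0(C)$ is the performance of time-shared entropy-coded scalar quantization. High-resolution gaps between such curves go back to Gish and Pierce [4]. The case $\rho=0$ of Theorem 1.3 is a calculation of that classical kind. We have not found the matching bound for all sources and all rates in the literature, nor the function $\gamma(\rho)$.

The standard route to a bound at all rates is Ziv's dithering argument [5], which gives $0.754$ bits for squared error. It adapts to padding as follows. Round $a(X)$ up to a uniformly shifted grid of step $2C$, which costs $C$. Let $U$ be uniform on $[0,2C]$, let $Y$ attain $R(C)$, and write $h$ for differential entropy. The entropy of the rounded value given the shift is
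$$I(X;a(X)+U)\le I(X;Y)+h\bigl(2C-U+c(X,Y)\bigr)-h(U)\le R(C)+1 .$$
The last step holds because the variable inside $h$ is nonnegative with mean at most $2C$. This gives $\log_2e$ bits. Our improvement comes from placing the grid on a clock adapted to the source.

Cont and Heidari [6] obtain a one-bit bound for uniform grids under a maximum-error constraint. The strong functional representation lemma of Li and El Gamal [7] applies to every cost, but its loss grows with the rate. Randomized quantizers with a prescribed output distribution were studied by Saldi, Linder, and Yüksel [8].

Several of our tools are standard. Inequality (1) below is the usual variational bound of rate-distortion theory [9]. A shifted lattice on a logarithmic scale is familiar from randomized online bidding [10]. Issa, Wagner, and Kamath [2] connected the maximal leakage of block schemes to the rate-distortion function and showed that memoryless schemes are generally suboptimal, so we do not claim the limit of $\Lambda_n(C)$ as new. The converse in Theorem 2 follows the argument of Neuhoff and Gilbert [11] for causal codes. The counter resembles a privacy filter [12], and the seed is shortened by sampling as in Newman's theorem [13].

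## A Proofs

### A.1 Proof of Theorems 1.1 and 1.2

We begin with the properties of $\gamma$.

**Lemma 4 (Shape of $\gamma$).** *The function $\gamma$ is positive, decreasing, and convex. Moreover, $\gamma(0)=\ln(e/2)$ and $\gamma(\rho)\sim e^{2-2\rho}/24$ as $\rho\to\infty$.*

*Proof.* Put $M=m+\frac12$, and let $U$ be uniform on $[-\frac12,\frac12]$. Integration gives $g(m)=1+\mathbb E\ln(M+U)$. By the symmetry of $U$,
$$\gamma=-\tfrac12\,\mathbb E\ln\left(1-U^2/M^2\right)>0,\qquad Mg'(m)=\mathbb E\left(1-U^2/M^2\right)^{-1}.$$
The last expression decreases to $1$ as $m$ grows. Hence $d\gamma/d\rho=1/(Mg'(m))-1$ is negative and increasing. Setting $m=0$ gives $\gamma(0)$. Finally, $\gamma\sim1/(24M^2)$ and $M=e^{\rho+\gamma-1}$. ∎

**Remark (Proof Approach).** We first prove a penalized form of Theorem 1.1, with an arbitrary penalty on the output. Because the penalty is arbitrary, convex separation then lets us match the output distribution exactly.

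Let $\mathcal S_0$ be the set of threshold schemes. For $\rho>0$, let $\mathcal S_\rho$ be the set of schemes in which every row has entropy at most $\rho$. Each of these sets is compact.

**Lemma 5 (Lattice Lemma).** *For every scheme with output $Y$ and every $\varphi:[N]\to\mathbb R$, some scheme in $\mathcal S_\rho$ has an output $Y'$ with*
$$I(X;Y')+\mathbb E\,\varphi(Y')\le I(X;Y)+\mathbb E\,\varphi(Y)+\gamma(\rho).$$

*Proof.* **The clock.** Let $P$ be the given scheme and $q$ the distribution of $Y$. Define
$$u(x)=-\ln\sum_{y\ge x}q(y)e^{-\varphi(y)}\quad(x\in[N]),\qquad u(N+1)=\infty .$$
The function $u$ is nondecreasing. It is finite on $[N]$ because $q(N)\ge p(N)>0$. Jensen's inequality, applied conditionally on $X$, gives
$$I(X;Y)+\mathbb E\,\varphi(Y)=-\mathbb E\ln\frac{q(Y)e^{-\varphi(Y)}}{P(Y|X)}\ \ge\ \mathbb E\,u(X).\tag{1}$$

For real $v\ge u(1)$, let $y(v)$ be the unique $y\in[N]$ with $u(y)\le v<u(y+1)$. Then $y(v)\ge x$ if and only if $v\ge u(x)$. Define $w(v)=e^{\varphi(y(v))-v}$. This is a probability density, since
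$$\int_{u(1)}^\infty w(v)\,dv=\sum_ye^{\varphi(y)}\left(e^{-u(y)}-e^{-u(y+1)}\right)=\sum_yq(y)=1.\tag{2}$$

**The new scheme.** Let $g(m)=\rho$ and $\Delta=1/(m+\frac12)$. For $\theta\in[0,\Delta)$, consider the lattice
$$G_\theta=(\theta+\Delta\mathbb Z)\cap[u(1),\infty).$$
Let $J$ be geometric with mean $m$ and independent of $X$. Set
$$V_\theta=\min\{v\in G_\theta:v\ge u(X)\}+\Delta J,\qquad Y_\theta=y(V_\theta).$$

Since $V_\theta\ge u(X)$, we have $Y_\theta\ge X$. Given $X$, the output is a function of $J$, so each row has entropy at most $H(J)=\rho$. If $\rho=0$, then $J=0$ and $Y_\theta$ is the least element of $\{y(v):v\in G_\theta\}$ that is at least $X$. In all cases the scheme belongs to $\mathcal S_\rho$.

**Its performance.** Let $Z_\theta=\sum_{v\in G_\theta}w(v)$, which is finite. We bound the entropy of $V_\theta$ by its cross-entropy with the distribution $w/Z_\theta$ on $G_\theta$:
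$$H(V_\theta)\le\mathbb E\,V_\theta-\mathbb E\,\varphi(Y_\theta)+\ln Z_\theta .$$
Also $I(X;Y_\theta)\le I(X;V_\theta)=H(V_\theta)-\rho$. Therefore
$$I(X;Y_\theta)+\mathbb E\,\varphi(Y_\theta)\le\mathbb E\,V_\theta+\ln Z_\theta-\rho.\tag{3}$$

Now average over $\theta$, uniform on $[0,\Delta)$. For each $x$, the distance from $u(x)$ to the next lattice point is uniform on $[0,\Delta)$. The average of $\mathbb E\,V_\theta$ is thus
$$\mathbb E\,u(X)+\Delta\left(m+\tfrac12\right)=\mathbb E\,u(X)+1.$$
By (2), the average of $Z_\theta$ is $1/\Delta$. By concavity, the average of $\ln Z_\theta$ is at most $\ln(m+\frac12)$.

The right side of (3) therefore has average at most $\mathbb E\,u(X)+\gamma(\rho)$. Some $\theta$ does at least as well as the average, and (1) completes the proof. ∎

*Proof of Theorem 1.1.* Let $\mathcal K\subset\mathbb R^N\times\mathbb R$ be the set of pairs $(q',I')$ consisting of the output distribution and the mutual information of a scheme in $\mathcal S_\rho$. This set is compact, so
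$$\mathcal D=\operatorname{conv}\mathcal K+\bigl(\{0\}\times[0,\infty)\bigr)$$
is closed and convex.

Let $(q,I)$ be the pair of the given scheme, and suppose that $(q,I+\gamma(\rho))\notin\mathcal D$. Strict separation gives $f\in\mathbb R^N$, $b\ge0$, and $\varepsilon>0$ with
$$\langle f,q'\rangle+bI'\ \ge\ \langle f,q\rangle+b\,(I+\gamma(\rho))+\varepsilon\qquad\text{for all }(q',I')\in\mathcal K.$$
Since $\mathcal K$ is bounded, we may increase $b$ slightly and halve $\varepsilon$, so we may assume $b>0$. Then $\varphi=f/b$ contradicts Lemma 5.

Hence some finite convex combination of points of $\mathcal K$ has first coordinate $q$ and second coordinate at most $I+\gamma(\rho)$. Its weights define the distribution of $T$. ∎

*Proof of Theorem 1.2.* Apply part 1 to a scheme attaining $R(C)$. A padding cost has expectation $\mathbb E\,a(Y)-\mathbb E\,a(X)$, so the resulting schedule has the same cost.

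Now keep its finitely many schemes and choose their weights to minimize the information, subject to cost at most $C$. This is a linear program with two constraints besides nonnegativity. It has an optimal solution with at most two nonzero weights. Any such schedule has randomness at most $\rho$, because every row has entropy at most $\rho$. ∎

### A.2 Proof of Theorem 1.3

**Lemma 6 (Uniform Source Lemma).** *Let $X$ be uniform on $[N]$. Every scheme with $\mathbb E(Y-X)=C$ satisfies*
$$I(X;Y)\ \ge\ \ln N-1-\ln\left(C+\tfrac12\right)+\gamma\bigl(H(Y|X)\bigr).$$

*Proof.* Write $q_y=\Pr(Y=y)$ and $A_y=\Pr(X\le y<Y)$. Then $A_0=A_N=0$ and $\sum_yA_y=C$. Counting the event $\{X\le y\le Y\}$ in two ways gives
$$A_y+q_y=A_{y-1}+1/N .$$
Square this identity and sum over $y\in[N]$. The terms $A_y^2$ cancel, leaving
$$\sum_yq_y(2A_y+q_y)=(2C+1)/N .$$

For $q_y>0$, put $m_y=A_y/q_y$. The last identity reads $C+\frac12=N\,\mathbb E\bigl[q_Y(m_Y+\frac12)\bigr]$. Jensen's inequality then gives
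$$\ln\left(C+\tfrac12\right)\ \ge\ \ln N-H(Y)+\mathbb E\ln\left(m_Y+\tfrac12\right).\tag{4}$$

Next, reveal the indicators $\mathbf 1\{Y=y\}$ in increasing order of $y$. Given $X$ and the earlier indicators, the one at $y$ can be uncertain only on the event $\{X\le y\le Y\}$. Let $H_b$ denote binary entropy. The chain rule and the concavity of $H_b$ give
$$H(Y|X)\le\sum_{y:\,q_y>0}(A_y+q_y)\,H_b\!\left(\frac{q_y}{A_y+q_y}\right)=\mathbb E\,g(m_Y).\tag{5}$$

The function $\psi(\rho)=\gamma(\rho)+\rho-1$ satisfies $\psi(g(m))=\ln(m+\frac12)$, so it is increasing. It is convex by Lemma 4. From (5),
$$\mathbb E\ln\left(m_Y+\tfrac12\right)=\mathbb E\,\psi(g(m_Y))\ \ge\ \gamma\bigl(H(Y|X)\bigr)+H(Y|X)-1 .$$
Substitute this into (4) and use $I(X;Y)=H(Y)-H(Y|X)$. ∎

*Proof of Theorem 1.3.* Apply Lemma 6 to each scheme in a schedule and average. Both $-\ln(C+\frac12)$ and $\gamma$ are convex and decreasing, so
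$$R_\rho(C)\ \ge\ \ln N-1-\ln\left(C+\tfrac12\right)+\gamma(\rho).$$

To bound $R(C)$ from above, let $J$ be geometric with mean $C$ and independent of $X$, and take $Y=\min(X+J,N)$. This scheme costs at most $C$, and
$$I(X;Y)\le\ln N-\frac1N\sum_{j=0}^{N-1}H(\min(J,j))=\ln N-g(C)+o(1)$$
as $N\to\infty$. Subtracting the two bounds gives
$$\liminf_{N\to\infty}\,[R_\rho(C)-R(C)]\ \ge\ \gamma(\rho)-\gamma(g(C)).$$
The last term tends to zero as $C\to\infty$. Part 2 supplies the matching upper bound. A smaller constant in part 1 would give a smaller constant in part 2, so both are sharp. ∎

### A.3 Proof of Theorem 2

*Converse.* Take a causal scheme whose seed has at most $e^{n\rho}$ values, and let $T_t=(X^{t-1},Y^{t-1})$. Then $T_t$ is independent of $X_t$. The chain rule gives
$$\mathcal L\ \ge\ I(X^n;Y^n)=\sum_tI(X_t;Y^n|X^{t-1})\ \ge\ \sum_tI(X_t;Y_t|T_t).$$
Future inputs are independent of $(K,X^t)$, so
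$$n\rho\ \ge\ H(K)\ \ge\ H(Y^n|X^n)=\sum_tH(Y_t|X_t,T_t).$$
Choose $t$ uniformly and set $T=(t,T_t)$. This defines a schedule with cost at most $C$, randomness at most $\rho$, and information at most $\mathcal L/n$. Hence $\Lambda_n(C,\rho)\ge R_\rho(C)$.

For an unrestricted channel, $\mathcal L\ge I(X^n;Y^n)\ge\sum_tI(X_t;Y_t)\ge nR(C)$. Hence $\Lambda_n(C)\ge R(C)$.

*Achievability.* Fix $\varepsilon>0$. Choose a schedule with cost $C'<C$, randomness at most $\rho$, and information $I_0\le R_\rho(C)+\varepsilon$. One is obtained by giving the identity scheme a small weight in a nearly optimal schedule. Assign its schemes to the times $t=1,\dots,n$ with frequencies converging to their weights. Let $P_t$ be the scheme used at time $t$, and let $q_t$ be its output distribution.

We first allow unlimited randomness. Draw $\hat Y_t$ from $P_t(\cdot|X_t)$, and maintain two counters,
$$r_t=\sum_{i\le t}\ln\frac{P_i(\hat Y_i|X_i)}{q_i(\hat Y_i)},\qquad s_t=-\sum_{i\le t}\ln q_i(\hat Y_i).$$
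Output $\hat Y_t$ as long as $r_t\le n(I_0+\varepsilon)$ and $s_t\le n(I_0+\rho+\varepsilon)$. From the first violation onward, output $N$.

The increments of each counter are independent and bounded, and have nonnegative means. Moreover, $\mathbb E\,r_n=nI_0+o(n)$ and $\mathbb E\,s_n\le n(I_0+\rho)+o(n)$. By Kolmogorov's maximal inequality, the probability of a violation tends to zero. The cost per observation is therefore at most $C'+o(1)$.

Let $Z$ be the sequence emitted before the first violation, and let $W(z|x^n)$ be its conditional distribution. The output $Y^n$ is a function of $Z$. If $z$ has length $\tau$ and $W(z|x^n)>0$, the two limits imply
$$W(z|x^n)\le e^{n(I_0+\varepsilon)}\prod_{i\le\tau}q_i(z_i),\qquad \prod_{i\le\tau}q_i(z_i)\ge e^{-n(I_0+\rho+\varepsilon)}.$$
For each $\tau\in\{0,\dots,n\}$, the products sum to one over all sequences of length $\tau$. Let $\mathcal Z$ be the set of possible values of $Z$. It follows that
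$$\sum_z\max_{x^n}W(z|x^n)\le(n+1)e^{n(I_0+\varepsilon)},\qquad|\mathcal Z|\le(n+1)e^{n(I_0+\rho+\varepsilon)}.\tag{6}$$

We now shorten the seed. Fixing all random choices turns the scheme into a deterministic causal one. Draw $M=\lfloor e^{n\rho}\rfloor$ such schemes independently, and let $W'$ be the channel to $Z$ given by their uniform mixture.

For each $z$ and $x^n$, the variable $B=MW'(z|x^n)$ is binomial with mean $\mu=MW(z|x^n)$. Since $\mathbb E\,e^B\le e^{(e-1)\mu}$, we have $\Pr(B\ge2\mu+n^2)\le e^{-n^2}$. There are at most $(n+1)N^{2n}$ pairs $(z,x^n)$. With probability tending to one, therefore, $W'$ is supported on $\mathcal Z$ and
$$W'(z|x^n)\le2W(z|x^n)+n^2/M\qquad\text{for all }z,x^n.$$
On this event, (6) and $M\ge e^{n\rho}/2$ give
$$\sum_z\max_{x^n}W'(z|x^n)\le2(1+n^2)(n+1)e^{n(I_0+\varepsilon)}.$$

By Markov's inequality, the mixture has cost at most $C$ with probability at least $1-C'/C-o(1)$. For large $n$, some draw has both properties. Hence
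$$\limsup_{n\to\infty}\Lambda_n(C,\rho)\le R_\rho(C)+2\varepsilon .$$
Letting $\varepsilon\to0$ proves the first limit. Taking $\rho=\ln N$ gives $\limsup_n\Lambda_n(C)\le R(C)$, which proves the second. The final assertion of the theorem follows from Theorems 1.2 and 1.3. ∎

### A.4 Proof of Proposition 3

Both lower bounds use a uniform $X$ and the following observation. Suppose that any $\ell$ inputs sent to a common output have average cost at least $\ln\ell-\kappa$. A deterministic scheme has $H(Y)=\ln N-\mathbb E\ln\ell_Y$, where $\ell_y$ is the number of inputs sent to $y$. Averaging over a schedule gives
$$R_0(C)+C\ge\ln N-\kappa .$$

On the other hand, take $P(y|x)=e^{-c(x,y)}/\zeta_x$ with $\zeta_x=\sum_ye^{-c(x,y)}$, and let $C$ be the cost of this scheme. Since $H(Y)\le\ln N$, we get $R(C)+C\le\ln N-\mathbb E\ln\zeta_X$. Therefore
$$R_0(C)-R(C)\ \ge\ \mathbb E\ln\zeta_X-\kappa.\tag{7}$$

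*Part 1.* Let $c(x,y)=\ln(1+y-x)$ for $y\ge x$, with infinite cost otherwise. This matrix is staircase nondecreasing. Any $\ell$ inputs with a common output have average cost at least $(\ln\ell!)/\ell\ge\ln\ell-1$, so we may take $\kappa=1$. The numbers $\zeta_x$ are the first $N$ harmonic numbers, so $\mathbb E\ln\zeta_X=\ln\ln N-o(1)$. The lower bound follows from (7).

For the upper bound, we use the strong functional representation lemma [7]. It states that for any $(X,Y)$ there is a $T$ independent of $X$ such that $Y$ is a function of $(X,T)$ and, in bits,
$$H(Y|T)\le I(X;Y)+\log_2\bigl(I(X;Y)+1\bigr)+4.$$
There are finitely many maps from $[N]$ to $[N]$, so $T$ may be taken to be finite-valued. Apply the lemma to a scheme attaining $R(C)$, and use $I(X;Y)\le\log_2N$ bits.

*Part 2.* Rescaling the cost only rescales $C$, so we may take $c(x,y)=\lambda|y-x|$ with $\lambda=\frac32\ln3$. Any $\ell$ inputs with a common output have average cost at least $\lambda\lfloor\ell^2/4\rfloor/\ell$. This is at least $\ln\ell$ for $\ell\le4$ by direct evaluation. For $\ell\ge5$, note that $\lambda(\ell-1/\ell)/4-\ln\ell$ is positive at $5$ and increasing thereafter. We may therefore take $\kappa=0$.

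As $N\to\infty$,
$$\mathbb E\ln\zeta_X\ \to\ \ln\frac{1+3^{-3/2}}{1-3^{-3/2}}=\ln 1.4766\ldots,$$
which exceeds $0.56$ bits. The claim follows from (7). ∎
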